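# The empirical distribution function of a linear process: a Dvoretzky–Kiefer–Wolfowitz inequality under absolute summability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear process or random field with absolutely summable coefficients $(a_j)$, iid innovations lying in an interval of length $M$, and a marginal density bounded by $K$. We prove that $\mathbb P(\sqrt n\,\|F_n-F\|_\infty\ge x)\le 2\exp(-cx^2/(KM\sum|a_j|)^2)$ with a universal constant $c$. The innovations may be discrete and the process need not be causal. Under the same assumptions, for samples on cubes, we find the exact exponent in the whole range of moderate deviations. We also prove a linear covariance inequality for indicators of two sums of independent square integrable terms, when both sums have bounded densities.

**Mathematics Subject Classification.** 60E15, 60F10, 60G10, 62G30.

**Keywords and phrases.** Deviation inequalities, Kolmogorov–Smirnov statistic, linear processes, concentration functions, covariance inequalities.

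## 1. Introduction

Let $(\xi_i)_{i\in\mathbb Z^d}$ be iid real-valued random variables, and let
$$X_k=\sum_{j\in\mathbb Z^d}a_j\xi_{k-j}.$$
Denote by $F$ the distribution function of $X_0$. For a set $\Lambda\subset\mathbb Z^d$ with $n$ elements, let $F_n(t)=n^{-1}\sum_{k\in\Lambda}\mathbf 1_{X_k\le t}$. For independent observations, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) [12], with the constant of Massart (1990) [20], gives $\mathbb P(\sqrt n\|F_n-F\|_\infty\ge x)\le2e^{-2x^2}$. We look for a bound of this form under the following assumption.

**(A)** *The variable $\xi_0$ takes its values in an interval of length $M$, the sum $\|a\|_1=\sum|a_j|$ is finite, and $X_0$ has a density bounded by $K$.*

The question comes from Section 5.2 of Dedecker and Merlevède (2007) [8]. For a causal process, a probability $\mu$ and $2\le p<\infty$, these authors obtain
$$\mathbb P\big(\sqrt n\,\|F_n-F\|_{\mathbb L^p(\mu)}\ge x\big)\le2\exp\Big(-\frac{x^2}{2(p-1)B^2}\Big)\tag{1.1}$$
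in two situations.

- Under (A), one can take $B=1+4K\|\xi_0\|_\infty\sum_j(n\wedge j)|a_j|$, which stays bounded only if $\sum j|a_j|<\infty$. See also Rio (2000) [22] for a fixed $t$.
- If $\xi_0$ itself has a density bounded by $K_\xi$, one can take $B=1+2|a_0|^{-1}K_\xi\|\xi_0\|_\infty\sum_{j\ge1}|a_j|$.

Neither choice gives a bound free of $n$ for random signs with $a_j=(j+1)^{-\beta}$ and $1<\beta\le2$. In both cases the factor $p-1$ excludes the uniform norm.

Let us describe the other results that we know. Weak convergence of the empirical process was studied for smooth innovations by Doukhan and Surgailis (1998) [11] and Wu (2004) [23], and for faster decaying coefficients by Dehling, Durieu and Volný (2009) [10] and Dedecker (2010) [7]. The maximal inequalities of Phandoidaen and Richter (2021) [21] require regular one-step conditional distributions. Inequalities of Dvoretzky–Kiefer–Wolfowitz type are available for geometrically ergodic or regenerative Markov chains [16, 18], but a linear process with discrete innovations may fail to be mixing. Finally, one can smooth the indicator and use concentration for Lipschitz functions. This leads to the rate $n^{-1/3}$, up to logarithms, as in Bobkov and Götze (2010) [3].

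In Section 2, we show that (A) alone implies a sub-Gaussian bound in the uniform norm, at the scale $KM\|a\|_1/\sqrt n$. In Section 3, we prove a covariance inequality for indicators of sums with bounded densities and finite variances. In Section 4, we combine the two results to identify the exponent of the moderate deviations. Section 5 contains examples, and shows in which sense the scale and the assumptions on $(a_j)$ and $F$ are optimal. Four auxiliary lemmas are proved in the appendix.

## 2. Exponential bounds

**Theorem 1.** *There is a universal constant $c>0$ such that, under (A), for any $d$, any set $\Lambda\subset\mathbb Z^d$ with $n$ elements and any $x>0$,*
$$\mathbb P\big(\sqrt n\,\|F_n-F\|_\infty\ge x\big)\le2\exp\Big(-\frac{c\,x^2}{(KM\|a\|_1)^2}\Big).\tag{2.1}$$

**Remark 1.** The same bound follows for $\|F_n-F\|_{\mathbb L^p(\mu)}$, for every probability $\mu$ and every $1\le p\le\infty$. By Lemma 1 of [8], it therefore holds for the empirical process indexed by the corresponding generalized Sobolev balls. Since one can take $K\le K_\xi/|a_0|$, Theorem 1 contains both forms of (1.1) up to the value of $c$, without the factor $p-1$.

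**Remark 2.** The constant given by our proof is very small, and we make no claim about its best value. Unbounded innovations are not covered.

The proof decomposes the indicator according to the scale $\delta$, and averages out of $X_k$ the innovations whose coefficients exceed $\delta$. The error made in this averaging gains a power of $\delta$ (Proposition 2). The averaged part is controlled by the total mass of the remaining coefficients (Proposition 1). The coefficients below $\delta^6$ act almost linearly (Proposition 3), so each coefficient is counted only a bounded number of times.

### 2.1. Notation and tools

After an affine change of variables, we assume that $\mathbb E\xi_0=0$, $M=1$ and $\|a\|_1=1$. Then $|X_k|\le1$ and $K\ge1$. Let $v=\operatorname{Var}\xi_0$. The symbol $\lesssim$ hides a universal constant, sums over $k$ run over $\Lambda$, and $\overline Z=Z-\mathbb EZ$.

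We work on the compact space $\Omega=I^{\mathbb Z^d}$, where $I$ is a closed interval of length 1 carrying $\xi_0$. For a continuous function $Z$ on $\Omega$, let $\Delta_iZ$ be its oscillation in the $i$-th coordinate. This is a function of the other coordinates.

For $G\subset\mathbb Z^d$, let $\mathbb E_G$ denote integration with respect to $(\xi_i)_{i\in G}$. Let $P_s^G$ be the average of $\mathbb E_{G'}$ over the random set $G'$ which keeps each point of $G$ independently with probability $s$. We write $P_s$ when $G=\mathbb Z^d$, so that $P_1=\mathbb E$.

**Definition 1.** For a bounded variable $Y$ and $q>0$, let
$$[Y]_q=\sup\{\mathbb E_\nu Y:\ \mathcal H(\nu|\mathbb P)\le q\},$$
where $\mathcal H$ is the relative entropy.

This is the entropic value-at-risk of [1]. It is monotone and sublinear in $Y$, and $\mathbb EY\le[\mathbb E_GY]_q\le[Y]_q$. If $\mathbb Ee^Y\le1$, then $[Y]_q\le q$. Taking for $\nu$ a conditional probability, we see that
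$$\mathbb P(Y>[Y]_q)\le e^{-q}.\tag{2.2}$$
From now on $q\ge1$.

**Lemma 1.**

1. *If $\mathbb EY\ge0$ and $q'\ge q$, then $[Y]_{q'}\le(q'/q)[Y]_q$.*
2. *If $Z(t)$ is continuously differentiable on an interval of length $\lambda\rho$, with $\lambda\ge1$, then*
$$\big[\sup_t|Z(t)|\big]_q\lesssim(1+\log\lambda)\sup_t\big([|Z(t)|]_q+\rho\,[|Z'(t)|]_q\big).$$

**Lemma 2.**

1. *For any continuous $Z$, any $G$ and any $0<s\le1$,*
$$[|Z-P_s^GZ|]_q\lesssim\Big(qs\Big[\sum_i(\Delta_iZ)^2\Big]_q\Big)^{1/2}.$$
2. *Let $Y=(Y_i)$ be a continuous map from $\Omega$ to $\ell^2$. Assume that $\Delta_lY_i\le m_{il}$, where the deterministic matrix $(m_{il})$ has operator norm at most $b$. Then $[\|Y\|_{\ell^2}^2]_q\lesssim\mathbb E\|Y\|_{\ell^2}^2+b^2q$.*

The next lemma replaces the martingale decomposition of [8]. Each term is centered with respect to its own block of innovations, but may depend on all the other ones.

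**Lemma 3.** *Let $B\subset\mathbb Z^d$ have at most $h$ elements. Let $Z=\sum_kD_k$, where the $D_k$ are continuous, $|D_k|\le\beta$ and $\mathbb E_{k-B}D_k=0$. Assume that $\Delta_iZ\le b$ for all $i$. Then, for $0<s\le1$,*
$$[|Z|]_q\lesssim\Big(\frac{qh}s\Big[\sum_kD_k^2\Big]_q\Big)^{1/2}+\frac{qh\beta}s+\Big(qs\Big[\sum_i(\Delta_iZ)^2\Big]_q\Big)^{1/2}+qb\sqrt h\,\mathbf 1_{h>1}.$$

Let $Q(Y,\ell)=\sup_x\mathbb P(x\le Y\le x+\ell)$ and $g(x)=(1+x^2)^{-1}$. We often use that $\mathbb Eg((t-Y)/\ell)\lesssim Q(Y,\ell)$, and that $g(x+y)\le3g(x)$ for $|y|\le1$.

For $J\subset\mathbb Z^d$, put $X_k^J=\sum_{j\in J}a_j\xi_{k-j}$, and let $\sigma_J$ be its standard deviation. Enumerate the nonzero coefficients by nonincreasing modulus, and let $J_h$ be the set of the first $h$ indices. Finally, let $H_\delta=\{j:|a_j|>\delta\}$, so that $|H_\delta|<1/\delta$.

**Lemma 4.**

1. *If $Y,Y'$ are independent and $Y+Y'$ has a density bounded by $K$, then $Q(Y,\ell)\lesssim K(\ell+\|Y'\|_2)$.*
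2. *For any $J$, $Q(X_0^J,\ell)\lesssim\big(v\sum_{j\in J}\min(1,a_j^2/\ell^2)\big)^{-1/2}$.*
3. *If $1\le h\le|H_\delta|$, then $Q(X_0^{J_h},\delta)\lesssim K/h$.*

Fix a real Schwartz function $\kappa$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\Phi(x)=\int_{-\infty}^x\kappa$, and define
$$S(t)=n(F_n(t)-F(t)),\qquad S_\delta(t)=\sum_k\overline{\Phi((t-X_k)/\delta)}.$$

### 2.2. The small coefficients

**Proposition 1.** *Let $0<\delta\le\delta'$, $q\le n\delta^2$ and $H=H_\delta$. Let $J\subset H^c$ satisfy $\sigma_{(H\cup J)^c}\le\delta$, and put $A=\sum_{j\in J}|a_j|$. Then*
$$R^J_{\delta'}(t)=\sum_k\overline{\mathbb E_{k-H}\Phi\big((t-X_k^{H\cup J})/\delta'\big)}\qquad\textit{satisfies}\qquad\big[\|R^J_{\delta'}\|_\infty\big]_q\lesssim KA\sqrt{qn}.$$

*Proof of Proposition 1.* Write $W_k=X_k^J$, $\alpha_j=a_j\mathbf 1_{j\in J}$ and $\sigma=\sigma_J$. Let $L$ be the smallest of the numbers $2^m\delta'$, $m\ge0$, such that $L\ge\sigma$. The function $\psi(x)=\Phi(x)-\Phi(x/2)$ is a Schwartz function with spectrum in $\{1/4\le|u|\le1\}$, and
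$$\Phi(x/\delta')=\Phi(x/L)+\sum_{\rho=\delta',2\delta',\dots,L/2}\psi(x/\rho).\tag{2.3}$$
Take either $\theta\in\{\Phi,\kappa\}$ and $\rho=L$, or $\theta\in\{\psi,\psi'\}$ and $\rho$ one of the scales in this sum. Put $\lambda=L/\rho$ and $V(y)=\sum_k\overline{\theta((y-W_k)/\rho)}$. Note that $\sigma>L/2$ if $\lambda>1$. We shall prove that
$$[|V(y)|]_q\lesssim\lambda^{-3/40}(1+|y|/L)^{-3/2}\,\frac AL\sqrt{qn}.\tag{2.4}$$

This is enough. Indeed, each term of (2.3) contributes to $R_{\delta'}^J$ the convolution of the corresponding $V$ with the law of $X_0^H$. By Lemma 4(1), $Q(X_0^H,L)\lesssim KL$. The uniform norm of this convolution is therefore at most a constant times
$$KL\sum_{r\in\mathbb Z}\ \sup_{rL\le y\le(r+1)L}|V(y)|.$$
We apply Lemma 1(2) and (2.4) on each interval, and sum over $r$ and over the dyadic values of $\lambda$.

*Step 1.* Let $\gamma_k=g^3((y-W_k)/\rho)$ and $N=\sum_k\gamma_k$. We claim that
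$$[|V(y)|]_q\lesssim\lambda^{1/20}\frac AL\big(q[N]_q\big)^{1/2}.\tag{2.5}$$
Since $|\theta'|\lesssim g^3$ and $|\alpha_j|\le\rho$, we have $\Delta_iV(y)\lesssim\rho^{-1}\sum_k|\alpha_{k-i}|\gamma_k$. By Young's inequality, $\sum_i(\Delta_iV(y))^2\lesssim(A/\rho)^2N$. Take $s=\lambda^{-19/10}$. Lemma 2(1) shows that $V(y)-P_sV(y)$ satisfies the bound (2.5). This settles the case $\lambda=1$.

If $\lambda>1$, let $P_s^{(i)}=P_s^{\mathbb Z^d\setminus\{i\}}$. Then
$$\frac{\partial}{\partial\xi_i}P_sV(y)=-\frac{1-s}\rho\sum_k\alpha_{k-i}\,P_s^{(i)}\theta'\Big(\frac{y-W_k}\rho\Big).$$
Whatever the value of $\xi_i$, the last factor is at most a constant times $P_s\gamma_k$ in modulus.

We need a second bound for this factor. The characteristic function $\varphi$ of $\xi_0$ satisfies $|\varphi(z)|\le1-vz^2/3$ for $|z|\le1$, because $\cos z\le1-z^2/3$ there. Hence, for $1/4\le|u|\le1$,
$$\big|P_s^{(i)}e^{\mathrm iuW_k/\rho}\big|\le\prod_{l\ne i}\big(1-s+s|\varphi(u\alpha_{k-l}/\rho)|\big)\lesssim e^{-s\lambda^2/192}.$$
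By Fourier inversion, the factor obeys the same bound. Multiplying the two estimates and using Young's inequality again, we get
$$\sum_i(\Delta_iP_sV(y))^2\lesssim(A/\rho)^2e^{-\lambda^{1/10}/192}P_sN\lesssim(A/L)^2P_sN.$$
As $P_sV(y)$ is centered, Lemma 2(1), now used with parameter 1, completes the proof of (2.5).

*Step 2.* We show that $[N]_q\lesssim n\lambda^{-1/2}$. This is clear if $\lambda=1$. Otherwise let $\ell=\rho\sqrt\lambda$, and apply Lemma 2(2) to $Y_k=g^{3/2}((y-W_k)/\ell)$. Since $N\le\|Y\|_{\ell^2}^2$, Lemma 4(2) gives
$$[N]_q\lesssim nQ(W_0,\ell)+q/\ell^2\lesssim n\ell/\sigma+n/\lambda\lesssim n\lambda^{-1/2}.$$
With (2.5), this proves (2.4) for $|y|\le L$.

*Step 3.* Let $r=|y|/L\ge1$. Fix a Lipschitz function $\chi$ with $\mathbf 1_{|x|\ge1/2}\le\chi(x)\le\mathbf 1_{|x|\ge1/4}$, and put
$$N^*=nr^{-6}+\sum_k\chi^2(W_k/y).$$
If $|W_k|<|y|/2$, then $\gamma_k\lesssim r^{-6}$, and $\theta((y-W_k)/\rho)$ is within $O(r^{-6})$ of the limit of $\theta$ at $\operatorname{sign}(y)\infty$. Consequently $N\lesssim N^*$ and $|V(y)|\lesssim N^*+\mathbb EN^*$. By Rosenthal's inequality $\mathbb EW_0^6\lesssim L^6$, so that Lemma 2(2) yields
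$$[N^*]_q\lesssim nr^{-6}+qA^2/(rL)^2.$$
If the first term is the larger one, then Step 2 gives $[N]_q\lesssim n\lambda^{-1/4}r^{-3}$, and (2.4) follows from (2.5). Otherwise, since $A\le1$ and $q/\rho\le\sqrt{qn}$,
$$[|V(y)|]_q\lesssim\frac{qA^2}{(rL)^2}\le\frac1{\lambda r^2}\,\frac AL\sqrt{qn}.$$
Thus (2.4) holds in both cases. □

We record a consequence. Let $\tilde g$ be the convolution of $g$ with a fixed Schwartz probability density with spectrum in $[-1/2,1/2]$. Then $g\lesssim\tilde g$, $\|\tilde g'\|_1\le2$ and $\tilde g=\tilde g'*\Phi$. It follows that, for $H=H_\delta$,
$$\sup_t\sum_k\mathbb E_{k-H}\,g((t-X_k)/\delta)\lesssim Kn\delta+\|R_\delta^{H^c}\|_\infty.\tag{2.6}$$

### 2.3. The large coefficients

**Proposition 2.** *Let $0<\delta\le1$, $q\le n\delta^2$ and $H=H_\delta$. Let $\theta$ be a $C^2$ function with $|\theta|,|\theta'|,|\theta''|\le g$. Then*
$$\Big[\sup_{|t|\le1}\Big|\sum_k(\mathrm{Id}-\mathbb E_{k-H})\,\theta\Big(\frac{t-X_k}\delta\Big)\Big|\Big]_q\lesssim K\delta^{1/200}\sqrt{qn}.$$

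*Proof of Proposition 2.* We go from $h=0$ to $h=|H|$ along a chain of integers. The successor of $h$ is $h'=h+1$ if $h<\delta^{-1/25}$ (a unit step), and $h'=\min(2h,|H|)$ otherwise (a doubling step). Put
$$g_k^h(t)=\mathbb E_{k-J_h}g((t-X_k)/\delta),\qquad\mathcal N=Kn\delta+\max_h\sup_{t\in\mathbb R}\Big[\sum_kg_k^h(t)\Big]_q,\qquad\Xi=(qK\mathcal N/\delta)^{1/2},$$
where $h$ runs over the chain. Since $qK/\delta\le Kn\delta\le\mathcal N$, we have $qK/\delta\le\Xi$.

Fix $t\in\mathbb R$ and a step $(h,h')$. For the moment we only assume that $|\theta|,|\theta'|\le g$. Let
$$D_k=(\mathbb E_{k-J_h}-\mathbb E_{k-J_{h'}})\,\theta((t-X_k)/\delta),\qquad Z=\sum_kD_k,\qquad g_k=g_k^h+g_k^{h'}.$$
Then $\mathbb E_{k-B}D_k=0$ for $B=J_{h'}\setminus J_h$. By Lemma 4(3), $g_k\lesssim\beta:=\min(1,K/h)$, with $\beta=1$ if $h=0$. Moreover $|D_k|\le g_k(t)$, and
$$\Delta_iZ\le\frac1\delta\sum_k\int_{|y|\le|a_{k-i}|}g_k(t+y)\,dy.\tag{2.7}$$
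Since $\|a\|_1=1$, we deduce that
$$\Big[\sum_kD_k^2\Big]_q\lesssim\beta\mathcal N,\qquad\Delta_iZ\lesssim\frac\beta\delta,\qquad\Big[\sum_i\Delta_iZ\Big]_q\lesssim\frac{\mathcal N}\delta.\tag{2.8}$$

*Doubling steps.* Here $|B|\le h$ and $h\ge\delta^{-1/25}$. Lemma 3 with $s=\delta^{49/50}$ and (2.8) give
$$[|Z|]_q\lesssim\Big(\frac{qK\mathcal N}s\Big)^{1/2}+\frac{qK}s+\Big(\frac{qsK\mathcal N}{h\delta^2}\Big)^{1/2}+\frac{qK}{\delta\sqrt h}\lesssim\delta^{1/100}\,\Xi.$$

*Unit steps.* The bound $\Delta_iZ\lesssim1/\delta$ must now be improved. We use the fact that few of the variables influenced by a given innovation lie near $t$. Let $\rho=\delta^{1/5}$, $b=\delta^{-4/5}$ and $c_j=\min(1,|a_j|/\delta)$. Note that $\|c\|_2^2\le\|c\|_1\le1/\delta$. Define $\hat g_k$ as $g_k(t)$, with $\rho$ in place of $\delta$, and let $Y_i=\sum_kc_{k-i}\hat g_k$.

If $|a_j|\le\rho$, we see by separating the cases $|x|\le2\rho$ and $|x|>2\rho$ that
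$$\frac1\delta\int_{|y|\le|a_j|}g\Big(\frac{x+y}\delta\Big)dy\lesssim c_j\,g(x/\rho).$$
Fewer than $1/\rho$ coefficients exceed $\rho$, and each of them contributes $O(1)$ to (2.7). Hence $\Delta_iZ\lesssim\rho^{-1}+Y_i$. Since $\mathbb EY_i\lesssim K\rho/\delta=Kb$, we obtain
$$\Delta_iZ\lesssim Kb+\tilde Y_i,\qquad\text{where }\tilde Y_i=(Y_i-\mathbb EY_i-b)_+.\tag{2.9}$$

Next, $\Delta_lY_i\lesssim m_{il}:=\rho^{-1}\sum_kc_{k-i}|a_{k-l}|$. This matrix has operator norm at most $(\rho\delta)^{-1}$, and $\sum_lm_{il}^2\le\delta^{-7/5}$. The bounded differences inequality gives, for some universal $c'>0$,
$$\mathbb E\tilde Y_i^2\lesssim\delta^{-7/5}\exp(-c'\delta^{-1/5})\lesssim\rho.$$
Also $\tilde Y_i=0$ unless $2\sum_kc_{k-i}>b$, and this happens for at most $2n/\rho$ values of $i$. By Lemma 2(2),
$$\Big[\sum_i\tilde Y_i^2\Big]_q\lesssim n+q(\rho\delta)^{-2}\lesssim n\delta^{-2/5}.$$
From (2.9), $(\Delta_iZ)^2\lesssim Kb\,\Delta_iZ+\tilde Y_i^2$. Using (2.8) and $n\le\mathcal N/\delta$, we find that
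$$\Big[\sum_i(\Delta_iZ)^2\Big]_q\lesssim K\mathcal N\delta^{-9/5}.$$
Lemma 3 for a block of one element, with $s=\delta^{9/10}$, now gives $[|Z|]_q\lesssim\delta^{1/20}\,\Xi$.

*Conclusion.* There are at most $2\delta^{-1/25}$ unit steps and $O(\log(e/\delta))$ doubling steps. Therefore
$$\sum_{\text{steps}}[|Z|]_q\lesssim\delta^{1/100}\log(e/\delta)\,\Xi.\tag{2.10}$$
We first take $\theta=g$, which is allowed because $|g'|\le g$. The difference $\sum_k(g_k^h-g_k^{|H|})$ is a sum of steps. By (2.6) and Proposition 1, $[\sum_kg_k^{|H|}(t)]_q\lesssim Kn\delta$. Thus
$$\mathcal N\lesssim Kn\delta+(qK\mathcal N/\delta)^{1/2}.$$
As $\mathcal N$ is finite, this implies $\mathcal N\lesssim Kn\delta$, and so $\Xi\lesssim K\sqrt{qn}$. We finally apply (2.10) to the given function $\theta$ and to $\theta'$, and use Lemma 1(2) with $\rho=\delta$. □

### 2.4. The very small coefficients

Let $0<\delta\le\delta'\le1$, $H=H_\delta$ and $\Psi(x)=\Phi(x/\delta)-\Phi(x/\delta')$. Write $X_k^{H^c}=W_k+W_k'$, where $W_k'$ collects the coefficients with $|a_j|\le\delta^6$. Put
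$$f_t(w)=\mathbb E\Psi(t-X_0^H-w),\qquad\mu(t)=\mathbb Ef_t'(W_0+W_0')=-\mathbb E\Psi'(t-X_0).$$

**Proposition 3.** *If $q\le n\delta^6$, then*
$$Z(t)=\sum_k\overline{f_t(W_k+W_k')-f_t(W_k)-\mu(t)W_k'}\qquad\textit{satisfies}\qquad\big[\sup_{|t|\le1}|Z(t)|\big]_q\lesssim\delta^{1/2}\sqrt{qn}.$$

*Proof of Proposition 3.* Let $\alpha$ and $\alpha'$ be the coefficients of $W$ and $W'$. They have disjoint supports, and $\sum_j\alpha_j'^2\le\delta^6$. We have
$$\frac{\partial Z(t)}{\partial\xi_i}=\sum_k\alpha_{k-i}\big(f_t'(W_k+W_k')-f_t'(W_k)\big)+z_i,\qquad z_i=\sum_k\alpha'_{k-i}\,\overline{f_t'(W_k+W_k')}.$$
Since $|f_t''|\lesssim\delta^{-2}$, it follows that
$$\Delta_iZ(t)\lesssim\delta^{-2}\sum_k|\alpha_{k-i}||W_k'|+|z_i|+\delta^{-2}\sum_k\alpha_{k-i}'^2.$$
By Young's inequality,
$$\sum_i(\Delta_iZ(t))^2\lesssim\delta^{-4}\sum_kW_k'^2+\sum_iz_i^2+n\delta^8.$$

Lemma 2(2) gives $[\sum_kW_k'^2]_q\lesssim n\delta^6+q$. Next, $\Delta_lz_i\lesssim\delta^{-2}\sum_k|\alpha'_{k-i}||a_{k-l}|$. This matrix has operator norm at most $\delta^{-2}$ and squared Hilbert–Schmidt norm at most $n\delta^2$. The Efron–Stein inequality and Lemma 2(2) give $[\sum_iz_i^2]_q\lesssim n\delta^2+q\delta^{-4}$.

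Altogether $[\sum_i(\Delta_iZ(t))^2]_q\lesssim n\delta^2$, so that $[|Z(t)|]_q\lesssim\delta\sqrt{qn}$ by Lemma 2(1). Replacing $f_t$ by $\delta\,\partial_tf_t$, we get the same bound for $\delta Z'(t)$. Lemma 1(2) concludes the proof. □

### 2.5. Summing over the scales

Let $\eta=1/1000$, $A(\delta)=\sum_{|a_j|\le\delta}|a_j|$ and $\omega(\delta)=\delta^\eta+A(\delta)$.

**Proposition 4.** *There is a universal constant $C$ with the following property. If $\delta_0\le1/2$ and $q\le n\delta_0^2$, there is a variable $Y\ge0$ such that*
$$\sup_{|t|\le1}|S(t)-S_{\delta_0}(t)|\le CK\sqrt{qn}+Y\qquad\textit{and}\qquad[Y]_q\le CK\omega(\delta_0)\sqrt{qn}.$$

*Proof of Proposition 4.* All suprema are taken over $[-1,1]$. Let $\varepsilon=\sqrt{q/n}$, define $\delta_m=\max(\varepsilon,\delta_{m-1}^{1/(1-\eta)})$, and stop when $\varepsilon$ is reached.

Since $|\mathbf 1_{x\ge0}-\Phi(x)|\lesssim g(x)$, we have
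$$|S(t)-S_\varepsilon(t)|\lesssim Kn\varepsilon+\sum_kg((t-X_k)/\varepsilon).$$
Apply Proposition 2 with $\theta=g/2$, then (2.6) and Proposition 1. This bounds $\sup|S-S_\varepsilon|$ by a constant times $Kn\varepsilon=K\sqrt{qn}$, plus a variable $Y_0\ge0$ with $[Y_0]_q\lesssim K\omega(\varepsilon)\sqrt{qn}$.

Now fix $m\ge1$, and use the notation of Section 2.4 with $\delta=\delta_m$ and $\delta'=\delta_{m-1}$. Then
$$S_\delta(t)-S_{\delta'}(t)=\sum_k(\mathrm{Id}-\mathbb E_{k-H})\Psi(t-X_k)+\sum_k\overline{f_t(W_k+W_k')}.\tag{2.11}$$
Since $\delta'\le\delta^{1-\eta}$, the function $x\mapsto\Psi(\delta x)$ and its first two derivatives are $O(\delta^{-2\eta}g)$. By Proposition 2, the first sum contributes $O(K\delta_m^\eta\sqrt{qn})$. These contributions add up correctly, because $\sum_m\delta_m^\eta\lesssim\delta_0^\eta$.

We turn to the second sum. If $\delta_m<\varepsilon^{1/3}$, Proposition 1 with $J=H^c$ bounds its contribution by $O(KA(\delta_0)\sqrt{qn})$. The number of such $m$ is bounded by a universal constant.

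If $\delta_m\ge\varepsilon^{1/3}$, then $q\le n\delta_m^6$. With $J=\{j:\delta_m^6<|a_j|\le\delta_m\}$, the second sum in (2.11) equals
$$Z(t)+\big(R_\delta^J(t)-R_{\delta'}^J(t)\big)+\mu(t)\sum_kW_k'.\tag{2.12}$$
We have $\sigma_{(H\cup J)^c}\le\delta^3$. By Propositions 3 and 1, the first two terms contribute at most a constant times
$$\big(\delta_m^{1/2}+K(A(\delta_m)-A(\delta_m^6))\big)\sqrt{qn}.$$
A given number belongs to a bounded number of the intervals $(\delta_m^6,\delta_m]$. The sum over $m$ is therefore $O(K\omega(\delta_0)\sqrt{qn})$.

The last terms in (2.12) must be added before taking absolute values. Their sum is
$$\sum_{|a_j|\le\delta_0}a_j\,\mu_j(t)\sum_k\xi_{k-j},$$
where $\mu_j(t)$ is the sum of the $\mu(t)$ over the indices $m\ge1$ such that $\delta_m^6\ge\max(|a_j|,\varepsilon^2)$. These indices form an initial segment, so the sum telescopes. It is a difference of two quantities of the form $\delta^{-1}\mathbb E\kappa((t-X_0)/\delta)$, and hence $|\mu_j(t)|\lesssim K$. By Lemma 2(1), $[|\sum_k\xi_{k-j}|]_q\lesssim\sqrt{qn}$. The total contribution is $O(KA(\delta_0)\sqrt{qn})$. □

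*Proof of Theorem 1.* We claim that $[\|S\|_\infty]_q\le C_0K\sqrt{qn}$ for all $q\ge1$, with a universal $C_0$. If $q\ge n/4$, this follows from $\|S\|_\infty\le n$.

Otherwise, we apply Proposition 4 with $\delta_0=1/2$, recalling that $S$ vanishes outside $[-1,1]$. The $i$-th oscillations of $S_{1/2}(t)$ and $S_{1/2}'(t)$ are $O(\sum_k|a_{k-i}|)$. Lemmas 2(1) and 1(2) thus give $[\sup_{|t|\le1}|S_{1/2}(t)|]_q\lesssim\sqrt{qn}$, which proves the claim.

If $x\ge2C_0K$, we use (2.2) with $q=x^2/(2C_0K)^2$. This gives (2.1) with $c=(\log2)/(4C_0^2)$. For smaller $x$, the right-hand side of (2.1) is at least 1. □

## 3. A covariance inequality

For associated variables with bounded densities, the covariance of two indicators is controlled by the cube root of $\operatorname{Cov}(X,Y)$ (Bagai and Prakasa Rao (1991) [2]). For sums of independent terms we obtain a linear bound. The terms need not be bounded or identically distributed.

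**Theorem 2.** *There is a universal constant $C$ with the following property. Let $(U_i,V_i)$ be independent pairs of centered variables such that $X=\sum U_i$ and $Y=\sum V_i$ converge in $\mathbb L^2$. If $X$ and $Y$ have densities bounded by $K$ and $K'$, then*
$$\sup_{s,t}|\operatorname{Cov}(\mathbf 1_{X\le s},\mathbf 1_{Y\le t})|\le CKK'\sum_i\|U_i\|_2\|V_i\|_2.$$

**Remark 3.** For a linear field with summable coefficients, square integrable innovations and a marginal density bounded by $K$, this gives
$$\sum_{k\in\mathbb Z^d}\sup_{s,t}|\operatorname{Cov}(\mathbf 1_{X_0\le s},\mathbf 1_{X_k\le t})|\le CK^2\|a\|_1^2\operatorname{Var}\xi_0.\tag{3.1}$$

*Proof of Theorem 2.* Assume that the right-hand side is finite. For $m\in\mathbb Z$, let class $m$ consist of the indices such that $4^m\le\|U_i\|_2/\|V_i\|_2<4^{m+1}$. Indices for which one of the norms vanishes belong to no class. Let $U^m$, $V^m$ and $w_m$ be the sums of $U_i$, $V_i$ and $\|U_i\|_2\|V_i\|_2$ over class $m$. Then
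$$\|U^m\|_2\le2^{m+1}\sqrt{w_m},\qquad\|V^m\|_2\le2^{-m}\sqrt{w_m}.$$

In $Y$, we replace the $V^m$ by independent copies, one at a time, *in nonincreasing order of $w_m$*. This preserves the law of $Y$, and the $\mathbb L^2$ limit is independent of $X$. It suffices to prove that the replacement of class $m$ changes $\mathbb P(X\le s,Y\le t)$ by $O(KK'w_m)$.

Consider this step, and let $Y$ denote the current variable. Call a class *shared* if it has not been replaced yet. Rescaling $X$ and $Y$ separately and shifting the labels, we may assume that $m=0$ and $w_0=1$. By the choice of the order, every shared class satisfies $\|U^l\|_2\le2^{l+1}$ and $\|V^l\|_2\le2^{-l}$. Summing over shared classes only, put
$$U^-=\sum_{l<0}U^l,\quad V^+=\sum_{l>0}V^l,\quad X^\circ=X-U^0-U^-,\quad Y^\circ=Y-V^0-V^+.$$
The pairs $(U^0,V^0)$, $(X^\circ,V^+)$ and $(Y^\circ,U^-)$ are independent.

Let $x\ge1$. By Lemma 4(1), $Q(X^\circ,2x)\lesssim Kx$, and $Q(X^\circ-U^l,2x)\lesssim K(x+2^l)$ for a shared class $l>0$. Conditioning on this class, we get
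$$\mathbb E\big((V^l)^2\mathbf 1_{|X^\circ-s|\le x}\big)\lesssim K(x+2^l)4^{-l}\lesssim Kx2^{-l}.$$
Minkowski's inequality and the symmetric argument then give, for $x\ge1$,
$$\mathbb E\big((1+|V^+|)^2\mathbf 1_{|X^\circ-s|\le x}\big)\lesssim Kx,\qquad\mathbb E\big((1+|U^-|)^2\mathbf 1_{|Y^\circ-t|\le x}\big)\lesssim K'x.\tag{3.2}$$

Let $(\tilde X,\tilde Y)$ be obtained by replacing $(U^0,V^0)$ by an independent copy $(\tilde U^0,\tilde V^0)$. By exchangeability, the change to be bounded is
$$\tfrac12\,\mathbb E\big((\mathbf 1_{X\le s}-\mathbf 1_{\tilde X\le s})(\mathbf 1_{Y\le t}-\mathbf 1_{\tilde Y\le t})\big).$$
Put $A=1+|U^0|+|\tilde U^0|$ and $B=1+|V^0|+|\tilde V^0|$. The integrand vanishes unless
$$|X^\circ-s|\le A(1+|U^-|)\qquad\text{and}\qquad|Y^\circ-t|\le B(1+|V^+|).$$
Split this event according to $2^r\le1+|U^-|<2^{r+1}$ and $2^{r'}\le1+|V^+|<2^{r'+1}$. By independence and (3.2), its probability given $(A,B)$ is at most a constant times
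$$\sum_{r,r'\ge0}(KA2^r4^{-r'})(K'B2^{r'}4^{-r})=4KK'AB.$$
Since $\mathbb E(AB)\lesssim1$, the proof is complete. □

## 4. Moderate deviations

Moderate deviations under projective conditions were obtained by Dedecker, Merlevède, Peligrad and Utev (2009) [9] for bounded real variables, and by Dede (2008) [6] in Hilbert spaces. Here we treat the uniform norm under (A). Put
$$\Gamma(t)=\sum_{k\in\mathbb Z^d}\operatorname{Cov}(\mathbf 1_{X_0\le t},\mathbf 1_{X_k\le t}).$$
By (3.1), the series converges absolutely and $\Gamma$ is bounded.

**Theorem 3.** *Assume (A), and let $\Lambda=\{1,\dots,N\}^d$ and $n=N^d$. If $x_n\to\infty$ and $x_n/\sqrt n\to0$, then, with the convention $1/0=\infty$,*
$$\lim_{N\to\infty}\frac1{x_n^2}\log\mathbb P\big(\sqrt n\,\|F_n-F\|_\infty\ge x_n\big)=-\frac1{2\sup_t\Gamma(t)}.$$

*Proof of Theorem 3.* We keep the normalization of Section 2. Fix $\epsilon>0$ and $b\ge1$. Apply Proposition 4 with $q=\tau^2x_n^2$, where $0<\tau\le1$ and $CK\tau\le\epsilon/2$. By Lemma 1(1),
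$$[Y]_{bx_n^2}\le CK(b/\tau)\,\omega(\delta_0)\,x_n\sqrt n.$$
Hence (2.2) gives, for every small enough $\delta$ and all large $n$,
$$\mathbb P\Big(\sup_{|t|\le1}|S(t)-S_\delta(t)|>\epsilon x_n\sqrt n\Big)\le e^{-bx_n^2}.\tag{4.1}$$
Moreover $\|S_\delta'\|_\infty\lesssim\|S\|_\infty/\delta$. By Theorem 1 and (4.1), there is a finite grid, independent of $n$, on which the maximum of $|S|$ is at least $\|S\|_\infty-3\epsilon x_n\sqrt n$, except with probability $3e^{-bx_n^2}$. It therefore suffices to prove that, for fixed $|t|\le1$ and $y>0$,
$$x_n^{-2}\log\mathbb P\big(|S(t)|\ge yx_n\sqrt n\big)\to-y^2/(2\Gamma(t)).\tag{4.2}$$

Let $S_{\delta,m}(t)$ be defined as $S_\delta(t)$, after deleting the coefficients with $|j|>m$. Its terms are bounded and have a dependency graph of bounded degree. Its $r$-th cumulant is thus at most $nC_m^r\,r!$ in modulus (see [14], Chap. 9). By the Gärtner–Ellis theorem, it satisfies (4.2) with $\Gamma(t)$ replaced by $\Gamma_{\delta,m}=\lim n^{-1}\operatorname{Var}S_{\delta,m}(t)$.

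Let $e_m=\sum_{|j|>m}|a_j|$. Then
$$\Delta_i\big(S_\delta(t)-S_{\delta,m}(t)\big)\lesssim\delta^{-1}\sum_k\min(|a_{k-i}|,e_m).$$
By the bounded differences inequality, $n^{-1/2}(S_\delta(t)-S_{\delta,m}(t))$ is sub-Gaussian, with a constant tending to zero as $m\to\infty$, uniformly in $n$. In particular $\Gamma_{\delta,m}$ tends to $\lim n^{-1}\operatorname{Var}S_\delta(t)$. By (3.1) and dominated convergence, the latter tends to $\Gamma(t)$ as $\delta\to0$.

With (4.1), these bounds allow us to compare the event in (4.2) with the events $\{|S_{\delta,m}(t)|\ge(y\pm2\epsilon)x_n\sqrt n\}$, up to probability $3e^{-bx_n^2}$. We let $n\to\infty$, then $m\to\infty$, $\delta\to0$, $b\to\infty$ and $\epsilon\to0$. This proves (4.2). □

## 5. Examples and counterexamples

In this section $d=1$, $\Lambda=\{1,\dots,n\}$, and $\xi_0$ is bounded and centered, with variance $v>0$.

### 5.1. Example 1: polynomially decaying coefficients

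Suppose that $|a_j|\asymp(1+j)^{-\beta}$ for $j\ge0$, with $\beta>1$, and that $a_j=0$ for $j<0$. Keeping only the factors for which $M|a_ju|\le1$, we find that $|\mathbb Ee^{\mathrm iuX_0}|\le\exp(-c'|u|^{1/\beta})$ for large $|u|$. Hence $X_0$ has a bounded density. Theorems 1 and 3 thus apply for every $\beta>1$ and every bounded nondegenerate law of the innovations, random signs included.

### 5.2. Example 2: the scale and the summability condition

Assume that $a_j\ge0$ and $\sum a_j^2<\infty$. For a nondecreasing function $f:\mathbb R\to[0,1]$, put $e_j(f)=\mathbb E(f(X_0)\xi_{-j})\ge0$. We have $|\sum_k\overline{f(X_k)}|\le n\|F_n-F\|_\infty$. Bessel's inequality for the orthogonal family $(\xi_i)$ then gives
$$\liminf_n\,n\,\mathbb E\|F_n-F\|_\infty^2\ \ge\ \liminf_n\frac1n\operatorname{Var}\sum_kf(X_k)\ \ge\ \frac1v\Big(\sum_je_j(f)\Big)^2.\tag{5.1}$$

First take $\xi_0$ uniform on $[-1/2,1/2]$ and $a_j=\mathbf 1_{1\le j\le m}$. The maximum of the density of $X_0$ is of order $m^{-1/2}$, so that $(KM\|a\|_1)^2\asymp m$. For $f=\mathbf 1_{(0,\infty)}$ we have $\sum e_j(f)=\mathbb E(X_0)_+\asymp\sqrt m$. Hence $KM\|a\|_1$ cannot be replaced in (2.1) by a function of it of smaller order.

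Next, let $f$ have a continuous positive derivative. The variables $X_0-a_j\xi_{-j}$ form a tight family, so $e_j(f)\ge c'a_j$ for some $c'>0$. If $\sum a_j=\infty$, the right-hand side of (5.1) is infinite. For nonnegative coefficients, summability is therefore necessary for any sub-Gaussian bound free of $n$.

### 5.3. Example 3: the bounded density

**Proposition 5.** *Let $w$ be a positive function such that $w(\ell)/\ell\to\infty$ as $\ell\to0$. There is a linear process with random signs as innovations and nonnegative summable coefficients such that $Q(X_0,\ell)=O(w(\ell))$ as $\ell\to0$, and $n\,\mathbb E\|F_n-F\|_\infty^2\to\infty$.*

*Proof of Proposition 5.* Choose positive integers $m_r$ with $p_r:=2m_r+4<m_{r+1}$, and put $p_0=0$ and $b_r=2^{-p_r}$. The coefficients are of two kinds:

- the *digits* $2^{-m}$, for all $m\ge1$ other than the $m_r$;
- for each $r\ge1$, a *block* of $N_r$ coefficients equal to $b_r$, where $N_r$ is even and $1/2\le r^2N_rb_r\le1$.

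These coefficients are summable. The digits up to position $m$ alone give $Q(X_0,2^{-m})\le2^{-m+\#\{r:\,m_r\le m\}}$. The first assertion follows if $(m_r)$ grows fast enough.

Let $Y_r$ be the part of $X_0$ formed by the digits up to position $p_r$ and the first $r$ blocks. Let $\pi_r$ be the mass of its largest atom, located at $t_r$, with $\pi_0=1$.

The digits with positions in $(m_r,p_r]$ give a uniform variable on the odd multiples of $b_r$ in $(-2^{-m_r},2^{-m_r})$. Block $r$ gives an even multiple of $b_r$, of modulus at most $2^{-m_r-1}$ with probability at least $3/4$. The sum of these two variables thus equals $b_r$ with probability at least $(3/4)2^{m_r-p_r}$. Prescribing also the digits with positions in $(p_{r-1},m_r)$, we get
$$\pi_r\ge\pi_{r-1}\,2^{p_{r-1}+1-m_r}\cdot\tfrac34\,2^{m_r-p_r},\qquad\text{so that}\qquad\pi_r\ge(3/2)^rb_r.$$

Since $\operatorname{Var}(X_0-Y_r)\le b_r^2/2$, we have $\mathbb P(|X_0-t_r|\le b_r)\ge\pi_r/2$. Let $f$ increase linearly from 0 to 1 on $[t_r-3b_r,t_r+3b_r]$. On the preceding event, changing one sign in block $r$ changes $f(X_0)$ by $1/3$. Consequently
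$$\sum_je_j(f)\ge\frac{N_r\pi_r}{12}\ge\frac{(3/2)^r}{24r^2}.$$
We conclude by (5.1), letting $r$ tend to infinity. □

## 6. Appendix: proofs of Lemmas 1 to 4

*Proof of Lemma 1.* If $\mathcal H(\nu|\mathbb P)\le q'$, the mixture $(q/q')\nu+(1-q/q')\mathbb P$ has entropy at most $q$. This gives item 1.

Let $Y_1,\dots,Y_m$ have nonnegative means, and let $\mathcal H(\nu|\mathbb P)\le q$. Write $\nu=\sum p_l\nu_l$ by conditioning on the first index at which $\max Y_l$ is attained. Then $\sum p_l\mathcal H(\nu_l|\mathbb P)\le q+\log m$. By item 1, $\mathbb E_{\nu_l}Y_l\le(1+\mathcal H(\nu_l|\mathbb P)/q)[Y_l]_q$. Hence
$$[\max_lY_l]_q\le(2+\log m)\max_l[Y_l]_q.\tag{6.1}$$
For item 2, cut the interval into $\lceil\lambda\rceil$ equal pieces. On each of them $\sup|Z|\le2\rho^{-1}\int|Z|+\int|Z'|$. We conclude by (6.1) and sublinearity. □

By (6.1), $[|Z|]_q\le3\max([Z]_q,[-Z]_q)$ for a centered $Z$. One-sided bounds will therefore be enough below.

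*Proof of Lemma 2.* For item 1, we combine the chain rule with Pinsker's inequality as in Marton (1986) [19], taking the coordinates in a random order. Suppose first that $G$ is finite and $\mathcal H(\nu|\mathbb P)\le q$. Give the points of $G$ independent uniform marks $u_i$, and let $G_i=\{l\in G:u_l<u_i\}$. Then $Z-P_s^GZ$ is the average over the marks of
$$\sum_{i:\,u_i\le s}\big(\mathbb E_{G_i}Z-\mathbb E_{G_i\cup\{i\}}Z\big).$$
Consider the law of $\xi_i$ under $\nu$, given the coordinates outside $G_i\cup\{i\}$. Let $h_i$ be its entropy relative to the law of $\xi_0$. By the chain rule, $\sum_i\mathbb E_\nu h_i\le q$. By Pinsker's inequality, the $i$-th term above has $\nu$-expectation at most $\mathbb E_\nu(\sqrt{h_i}\,\mathbb E_{G_i}\Delta_iZ)$.

Given $u_i=u$, the set $G_i$ keeps each point of $G\setminus\{i\}$ with probability $u$. As $\Delta_iZ$ does not depend on $\xi_i$, the inequalities of Cauchy–Schwarz and Jensen give
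$$\mathbb E_\nu(Z-P_s^GZ)\le\Big(q\int_0^s\mathbb E_\nu P_u^G\sum_{i\in G}(\Delta_iZ)^2\,du\Big)^{1/2}.\tag{6.2}$$
Each measure $\nu P_u^G$ has entropy at most $q$, and item 1 follows. For infinite $G$, we exhaust $G$ by finite sets and use the uniform continuity of $Z$.

For item 2, let $R=\|Y\|_{\ell^2}$, and let $R_l$ be its infimum over the $l$-th coordinate. If $R>0$, then $R-R_l\le\sum_im_{il}|Y_i|/R$. Thus $\sum_l(R-R_l)^2\le b^2$. By Theorem 6.7 in [4], this condition implies $\mathbb P(R>\mathbb ER+x)\le e^{-x^2/2b^2}$. That theorem is stated for finitely many coordinates, and it extends to our case by uniform continuity. It follows that $\mathbb E\exp((R-\mathbb ER)_+^2/4b^2)\le2$, whence $[(R-\mathbb ER)_+^2]_q\le4b^2(q+\log2)$. □

*Proof of Lemma 3.* We extract conditionally independent terms by thinning. Related ideas appear in the fractional covers of Janson (2004) [15] and in Bousquet, Klochkov and Zhivotovskiy (2020) [5].

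Let $T$ keep each point of $\Lambda$ independently with probability $p=s/(2h)$, let $G=T-B$, and let $\mathbf E$ denote expectation over $T$. Fix $\nu$ with entropy at most $q$.

We need a preliminary bound. Let $y_k:\Omega\to[0,m]$, and for each $T$ let $\nu_T$ be a law with entropy at most $q$. Since $e^x-1\le2x$ on $[0,1]$, we have, at every point of $\Omega$,
$$\mathbf E\exp\Big(\frac1m\Big(\sum_{k\in T}y_k-2p\sum_ky_k\Big)\Big)\le1.$$
The joint law of $T$ and of a sample from $\nu_T$ has entropy at most $q$ relative to the product law. Its second marginal also has entropy at most $q$. Therefore
$$\mathbf E\,\mathbb E_{\nu_T}\sum_{k\in T}y_k\le2p\Big[\sum_ky_k\Big]_q+mq.\tag{6.3}$$

Write $Z=\mathbf E(Z-\mathbb E_GZ)+\mathbf E\,\mathbb E_GZ$. If $h=1$, the first term is $Z-P_p^{\Lambda-B}Z$, and Lemma 2(1) applies. If $h>1$, we use (6.2) with parameter 1 for each $T$. We then apply (6.3) with $\nu_T=\int_0^1\nu P_u^G\,du$ and $y_k=\sum_{i\in k-B}(\Delta_iZ)^2\le hb^2$. This gives
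$$\mathbb E_\nu\mathbf E(Z-\mathbb E_GZ)\le\Big(qs\Big[\sum_i(\Delta_iZ)^2\Big]_q+q^2hb^2\Big)^{1/2}.$$

For the second term, put $\tilde D_k=\mathbb E_{(T\setminus\{k\})-B}D_k$. Since $\mathbb E_GD_k=0$ whenever $k\in T$, we have the identity
$$\mathbf E\,\mathbb E_GZ=\frac{1-p}p\,\mathbf E\sum_{k\in T}\tilde D_k.$$
Fix $T$ and the coordinates outside $G$. For $k\in T$, the variable $\tilde D_k$ then depends only on the points of $k-B$ which lie in no other block $k'-B$, $k'\in T$. These variables are therefore conditionally independent. They are centered and bounded by $\beta$, with conditional variances at most $\mathbb E_GD_k^2$. Hence, for $0<\lambda\le1/\beta$,
$$\mathbb E\exp\Big(\lambda\sum_{k\in T}\tilde D_k-\lambda^2\,\mathbb E_G\sum_{k\in T}D_k^2\Big)\le1.$$
Using (6.3) with $\nu_T=\nu\mathbb E_G$ and $y_k=D_k^2$, we obtain
$$\mathbb E_\nu\mathbf E\sum_{k\in T}\tilde D_k\le\frac q\lambda+\lambda\Sigma,\qquad\text{where }\Sigma=2p\Big[\sum_kD_k^2\Big]_q+\beta^2q.$$
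We choose $\lambda=\sqrt{q/\Sigma}\le1/\beta$ and divide by $p$. □

*Proof of Lemma 4.* Item 1 follows from $\mathbb P(|Y'|\le2\|Y'\|_2)\ge3/4$ and independence.

For item 2, we use the inequality of Esseen (1968) [13]: if $Y_j$ are independent and $Y_j'$ are independent copies of them, then
$$Q\Big(\sum Y_j,\ell\Big)\lesssim\Big(\sum\mathbb E\min\big(1,(Y_j-Y_j')^2/\ell^2\big)\Big)^{-1/2}.$$
It remains to note that $\min(1,a^2z^2/\ell^2)\ge z^2\min(1,a^2/\ell^2)$ for $|z|\le1$.

Item 3 uses a splitting argument in the spirit of Kesten (1969) [17]. Since $K\ge1$, we may assume that $h\ge3$. Split $J_h$ into three consecutive parts, each with at least $\lfloor h/3\rfloor$ elements, and let $Y_1,Y_2,Y_3$ be the corresponding sums. All the coefficients outside the first part are $O(1/h)$, so the rest of $X_0$ has variance $O(v/h)$. With $L=\delta+\sqrt{v/h}$, item 1 gives $Q(Y_1,L)\lesssim KL$.

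By item 2, $Q(Y_2,\delta)$ and $Q(Y_3,\delta)$ are $O(\pi)$, where $\pi=\min(1,(vh)^{-1/2})$. If $|z|>2L$ and $Y_2+Y_3\in[z,z+\delta]$, one of these two variables has modulus at least $|z|/4$. Conditioning on that one and using Chebyshev's inequality, we find, for all $z$,
$$\mathbb P(Y_2+Y_3\in[z,z+\delta])\lesssim\pi\,g(z/L).$$
Integrating with respect to $Y_1$ gives $Q(X_0^{J_h},\delta)\lesssim\pi KL\le K(\delta+1/h)\le2K/h$. □
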